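# Multi-Task Feature Learning from Correlational Queries: A Spectral Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of nonlinear features can be learned from diverse tasks with polynomially many correlational statistical queries of inverse polynomial tolerance. The tasks are unknown, well-conditioned linear combinations of $k$ unknown features, and they have a common, known input distribution. The distribution and the class of features are arbitrary. Learning is possible if and only if the covariance spectrum of a *single* random feature never has a superpolynomial gap with non-negligible mass below it. The lower bound holds even for independent features mixed by a random rotation. The upper bound counts queries, not time, and with bounded labels its algorithm needs only two examples per task. For conjunctions of any length, a version of it runs in polynomial time under every unknown input distribution, although a single task requires superpolynomial query complexity. For neurons with Gaussian inputs, we bound the complexity in terms of the ratios between Hermite degrees of the activation. We also exhibit features which are easy to learn one at a time but have exponential query complexity when shared by perfectly conditioned tasks.

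## 1 Introduction

Related tasks often depend on a small common set of features. Argyriou, Evgeniou and Pontil [1] modeled each task as a linear combination of shared features and showed that *linear* features can be learned by convex optimization. They postponed the nonlinear case. The linear theory is now well developed [7, 23], and sample size bounds are available for very general classes of features [4, 22, 27]. The latter bounds assume that the empirical error can be minimized. They do not say which features can actually be found.

With one task, even simple features are hard to find. A combination of $k$ conjunctions, or of $k$ neurons with Gaussian inputs, cannot be learned with polynomially many correlational queries of inverse polynomial tolerance [6, 13, 17]. In these constructions the features cancel each other. Diverse tasks cannot all exhibit the same cancellation, so one may hope that they make $k$ features as easy to learn as one. We show that this is true for some classes and false for others, and we identify the property which decides.

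Draw one feature at random from the class, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its uncentered covariance. Suppose that the eigenvalues after the $n$-th sum to at least $\varepsilon$. Let $\Gamma(n,\varepsilon)$ be the supremum of $1/\lambda_{n+1}$ over all such ways of drawing the feature. Our main result, in Section 3, is that shared features can be learned from diverse tasks with polynomial correlational query complexity *if and only if* $\Gamma$ is polynomially bounded. This holds for every class of square integrable features of bounded norm and every known input distribution. For bounded features and labels $\pm1$, the lower bound covers all statistical queries to the individual tasks. The model is described in Section 2.

The algorithm, given in Section 4, alternates a supervised and an unsupervised step, as in [1]. Between rounds it enlarges the dictionary by a short list of candidate features. In general this list may be expensive to compute.

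In Section 5 we treat three classes: conjunctions, neurons with Gaussian inputs and quantized neurons. For conjunctions the list is explicit. We obtain a polynomial time algorithm which uses two bounded, noisy labels from each of polynomially many diverse tasks, under any unknown common input distribution. Section 6 relates the results to earlier work and states their limits.

## 2 Learning shared nonlinear representations

Let $\mu$ be a probability distribution on the inputs. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $f\otimes f$ is the operator $\phi\mapsto\langle f,\phi\rangle f$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the spectral norm of a matrix. The orthogonal projection onto a subspace $V$ is $P_V$. If $V\subseteq V'$, then $V'\ominus V$ is the orthogonal complement of $V$ in $V'$.

A *feature class* is a subset $\mathcal H$ of the unit ball of $L^2(\mu)$. A *prior* is a finitely supported distribution $\pi$ on $\mathcal H$. We denote the eigenvalues of $\mathbb E_{h\sim\pi}\,h\otimes h$ by $\lambda_1(\pi)\ge\lambda_2(\pi)\ge\cdots$, and set

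$$R_n(\pi):=\sum_{i>n}\lambda_i(\pi)=\min_{\dim V\le n}\mathbb E_{h\sim\pi}\operatorname{dist}(h,V)^2. \tag{2.1}$$

The second equality is Ky Fan's principle. The definition gives, for all $m,n\ge0$,

$$R_n(\pi)\le R_m(\pi)+m\,\lambda_{n+1}(\pi). \tag{2.2}$$

Throughout, $0<\varepsilon\le1$.

### 2.1 Problem formulation

As in [1], there are $T$ tasks with regression functions

$$f_t=\sum_{j=1}^k a_{jt}h_j,\qquad t=1,\dots,T. \tag{2.3}$$

The features $h_1,\dots,h_k\in\mathcal H$ and the $k\times T$ matrix $A=(a_{jt})$ are unknown. We assume that $\|f_t\|\le1$. For $\kappa\ge1$, we call the tasks *$\kappa$-diverse* if

$$\tfrac1T AA^\top\succeq \kappa^{-1}I. \tag{2.4}$$

This is the usual diversity condition [27]. The features themselves need not be separated or linearly independent.

The learner outputs a subspace $V$, which is its representation. Its error is

$$\operatorname{err}(V):=\frac1k\sum_{j=1}^k\operatorname{dist}(h_j,V)^2 .$$

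If $AA^\top$ is a multiple of the identity, this is proportional to $\sum_t\operatorname{dist}(f_t,V)^2$.

A *correlational query* of tolerance $\tau\le1$ is a function $\phi$ with $\|\phi\|\le1$. The answer consists of $T$ numbers, the $t$-th of which is within $\tau$ of $\langle f_t,\phi\rangle$. It models averaging $y\,\phi(x)$ over each task's own examples. A *$(q,\tau,N)$-learner* makes at most $q$ adaptive queries of tolerance $\tau$ and outputs a subspace of dimension at most $N$. It knows $\mu,\mathcal H,k$ and $\kappa$, it may be randomized, and it must cope with all valid answers.

Suppose that $|f_t|\le1$ and that the labels of task $t$ are $\pm1$ with conditional mean $f_t(x)$. Every function of an example then has the form $\phi_0(x)+y\phi(x)$. Hence every statistical query [20] to a task is a known constant plus a correlational query [8].

We will also use the *two-example model*. Here each task has an independent coefficient vector $a$, drawn from a distribution with $\mathbb E\,aa^\top\succeq\kappa^{-1}I$. Given $a$, the task provides two independent examples $(x,y)$ and $(x',y')$. Each has input distribution $\mu$ and a label in $[-1,1]$ whose conditional mean is $f_a=\sum_ja_jh_j$. The noise is otherwise arbitrary.

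## 3 Equivalent spectral formulation

Problem (2.3) involves $k$ features and a mixing matrix. We show that its complexity is determined by a quantity which involves one feature and no tasks, namely

$$\Gamma(n,\varepsilon):=\sup\left\{\frac1{\lambda_{n+1}(\pi)}\ :\ \pi\text{ a prior},\ R_n(\pi)\ge\varepsilon\right\}, \tag{3.1}$$

where the supremum of the empty set is $0$. Thus $\Gamma$ is large when, after $n$ principal components have been removed, mass $\varepsilon$ remains but no direction carries a noticeable part of it.

**Theorem 3.1.** *Let $(\mu_d,\mathcal H_d)_{d\ge1}$ be any sequence of input distributions and feature classes, with associated functions $\Gamma_d$. The following are equivalent.*

1. *$\Gamma_d(n,\varepsilon)$ is bounded by a polynomial in $d,n,1/\varepsilon$, for $n\ge1$.*
2. *There are $(q,\tau,k)$-learners, with $q$ and $1/\tau$ polynomial in $d,k,\kappa,1/\varepsilon$, whose error is at most $\varepsilon$ for all features and all $\kappa$-diverse tasks.*
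3. *There are $(q,\tau,N)$-learners, with $q$, $1/\tau$ and $N$ polynomial in $d,k,1/\varepsilon$, whose expected error is at most $\varepsilon$ for all features when $A=U/\sqrt k$ and $U$ is a uniformly random $k\times k$ orthogonal matrix.*

We prove this at the end of Section 4, by combining quantitative upper and lower bounds. The lower bound is as follows.

**Theorem 3.2.** *Let $n\ge1$, let $\pi$ be a prior with $R_n(\pi)\ge\varepsilon$, and put $\lambda=\lambda_{n+1}(\pi)$. Suppose that*

$$k\ge\frac{16n^2}{\varepsilon}\ln\frac{18kn}{\tau^2}\qquad\text{and}\qquad N+\frac{10q}{\tau^2}\le\frac{\varepsilon}{4\lambda}. \tag{3.2}$$

*Let $A_0$ be any $k\times T$ matrix whose columns have norm at most $k^{-1/2}$. Draw $h_1,\dots,h_k$ independently from $\pi$, and let $A=UA_0$, where $U$ is an independent, uniformly random orthogonal matrix. There is a valid rule for answering queries under which every $(q,\tau,N)$-learner has expected error at least $\varepsilon/16$.*

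The number of tasks plays no role in this bound. The difficulty in proving it is that the learner does see the first $n$ principal components, and these may determine a feature completely. However, after the rotation they matter only through an $n\times n$ Gram matrix, which can be rounded to few bits. The next lemma shows that few bits leave most features almost unaffected. It is the density-restoring partition of [18], stated for product measures.

**Lemma 3.3.** *Let $0<\delta\le1$, and let $G$ be a function of $\mathbf h=(h_1,\dots,h_k)\sim\pi^k$ which takes at most $e^b/2$ values. There are disjoint events, called cells, of total probability at least $1/2$, such that on each cell:*

- *$G$ is constant;*
- *the $h_j$ with $j\in J$ are constant, for some set $J$ of at most $2b/\delta$ indices;*
- *for each $j\notin J$, the conditional law of $h_j$ is at most $(1+\delta)\pi$.*

**Proof.** Suppose that, for some level set of $G$, the part $X$ not yet covered by cells has probability at least $e^{-b}$. Choose a set $J$ and values $z_J$ in the support of $\pi$ which maximize

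$$(1+\delta)^{-|J|}\,\Pr(X\mid\mathbf h_J=z_J),$$

and make $X\cap\{\mathbf h_J=z_J\}$ a cell. Comparison with $J=\emptyset$ gives $(1+\delta)^{|J|}\le e^b$, so $|J|\le2b/\delta$. For $j\notin J$ and $z$ in the support of $\pi$, maximality gives

$$\Pr(X\mid\mathbf h_J=z_J,\ h_j=z)\le(1+\delta)\Pr(X\mid\mathbf h_J=z_J).$$

The third property follows by Bayes' rule. Each cell is nonempty and $\pi^k$ has finite support, so the process stops. The uncovered probability is then at most $e^{-b}\cdot e^b/2$. $\square$

**Proof of Theorem 3.2.** *Step 1: the cells.* Let $e_1,\dots,e_n$ be orthonormal eigenfunctions for $\lambda_1(\pi),\dots,\lambda_n(\pi)$. Write $h=\sum_i\langle h,e_i\rangle e_i+r(h)$. Then

$$\mathbb E_{h\sim\pi}\langle r(h),\phi\rangle^2\le\lambda\qquad\text{whenever }\|\phi\|\le1. \tag{3.3}$$

Let $c(h)\in\mathbb R^n$ be obtained by rounding each $\langle h,e_i\rangle$ towards zero to a multiple of $\tau/(2\sqrt n)$, and put $\bar h=\sum_ic_i(h)e_i$. We have $|c(h)|\le1$ and $\|h-r(h)-\bar h\|\le\tau/2$.

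The entries of $G=\sum_jc(h_j)c(h_j)^\top$ are multiples of $\tau^2/(4n)$ in $[-k,k]$. So $G$ takes at most $(9kn/\tau^2)^{n^2}$ values. Apply Lemma 3.3 with $b=n^2\ln(18kn/\tau^2)$ and $\delta=\varepsilon/4$. By (3.2), every cell has $|J|\le k/2$.

*Step 2: surrogate tasks.* Fix a cell. Let $C(\mathbf h)$ be the matrix with columns $c(h_j)$, $j\notin J$, and let $C^\circ$ be its value at one point of the cell. Both $G$ and $\mathbf h_J$ are constant on the cell, so $C(\mathbf h)C(\mathbf h)^\top=C^\circ C^{\circ\top}$. Hence there is an orthogonal matrix $Q(\mathbf h)$ with $C(\mathbf h)Q(\mathbf h)=C^\circ$. Extend it by the identity on the coordinates in $J$.

Conditionally on the cell, $U'=Q(\mathbf h)^\top U$ is uniformly distributed and independent of $\mathbf h$. Define

$$f_t^\circ=\sum_{j\in J}a_{jt}h_j+\sum_{j\notin J}a_{jt}\bar h_j .$$

Let $a'$ be the $t$-th column of $U'A_0$, so that the $t$-th column of $A$ is $Q(\mathbf h)a'$. The first sum equals $\sum_{j\in J}a'_jh_j$. The second has coordinates $C^\circ a'_{J^c}$ in the basis $e_1,\dots,e_n$. Therefore the functions $f_t^\circ$ depend only on the cell and on $U'$.

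We answer a query $\phi$ by $(\langle f^\circ_t,\phi\rangle)_t$ whenever this answer is valid. Otherwise, and also outside the cells, we answer exactly.

*Step 3: the surrogate answers are usually valid.* Condition on the cell, on $U'$ and on the randomness of the learner. Run the learner with the surrogate answers. This produces queries $\phi_1,\dots,\phi_q$ and an output $V^\circ$ which do not depend on $\mathbf h$. By the Cauchy–Schwarz inequality, for all $t$,

$$|\langle f_t-f_t^\circ,\phi_i\rangle|\le\frac\tau2+\Big(\frac1k\sum_{j\notin J}\langle r(h_j),\phi_i\rangle^2\Big)^{1/2}.$$

By (3.3), Lemma 3.3 and Markov's inequality, the last term exceeds $\tau/2$ with probability at most $4(1+\delta)\lambda/\tau^2$. So the true run outputs $V^\circ$, except with probability at most $5q\lambda/\tau^2\le\varepsilon/8$.

*Step 4: the error.* By (2.1), (2.2) and (3.2),

$$\mathbb E_{h\sim\pi}\operatorname{dist}(h,V^\circ)^2\ge\varepsilon-N\lambda\ge3\varepsilon/4 .$$

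For $j\notin J$, apply the bound on the law of $h_j$ to the function $1-\operatorname{dist}(\cdot,V^\circ)^2$, which takes values in $[0,1]$. This gives $\mathbb E\operatorname{dist}(h_j,V^\circ)^2\ge3\varepsilon/4-\delta=\varepsilon/2$. Thus $\mathbb E\operatorname{err}(V^\circ)\ge\varepsilon/4$.

The error lies in $[0,1]$, so by Step 3 the true run has conditional expected error at least $\varepsilon/8$. The cells have total probability at least $1/2$. $\square$

The function $\Gamma$ is related to two familiar quantities. For Boolean classes, $\Gamma(0,1)$ is a spectral form of the statistical query dimension [6]. On the other hand, suppose that a fixed dictionary spans an $m$-dimensional space within squared distance $\varepsilon/2$ of every feature. Then (2.2) gives $\Gamma(n,\varepsilon)\le2m/\varepsilon$ for all $n$. This is the situation in which a linear method such as that of [1] can be run on the dictionary. Section 5 shows that $\Gamma$ can be polynomial when no polynomial dictionary exists.

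## 4 Learning algorithm

The algorithm keeps a representation $V$ of dimension at most $k$. In each round it enlarges $V$ to a space $V^+$, regresses every task on $V^+$, and keeps $k$ principal components of the regression vectors. The space $V^+$ is constructed in Lemma 4.3 and requires no labels.

---

**Algorithm 1** (*Feature Learning by Expansion*)

**Input:** $\mu$, $\mathcal H$, $k$ and query access to the tasks

**Parameter:** progress threshold $\theta$

**Output:** a subspace $V$ of dimension at most $k$

**Initialization:** $V=\{0\}$, $s=0$

**repeat**

1. Form $V^+\supseteq V$ and an orthonormal basis $\phi_1,\dots,\phi_p$ of it.
2. Query $\phi_1,\dots,\phi_p$, and let $W$ be the $p\times T$ matrix of answers.
3. Set $\hat D=WW^\top/T$, and let $s'$ be the sum of its $\min(k,p)$ largest eigenvalues.
4. If $s'<s+\theta/2$, **return** $V$.
5. Set $s=s'$, and replace $V$ by the span in $V^+$ of the corresponding eigenvectors.

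---

**Theorem 4.1.** *Suppose that $\Delta:=\max\{\Gamma(k,\varepsilon/2),\,3k/\varepsilon\}$ is finite and that the tasks are $\kappa$-diverse. Run Algorithm 1 with $\theta=1/(9\kappa\Delta^2)$ and tolerance $\tau=1/(72\kappa\Delta^4)$. It makes at most $148\kappa\Delta^3$ queries, and its output satisfies $\operatorname{dist}(h_j,V)^2<\varepsilon$ for every $j$.*

The proof rests on two lemmas. The first gives a way to bound $\Gamma$ from below.

**Lemma 4.2.** *Let $(v,r)$ be a random pair of functions which takes finitely many values, with $v+r\in\mathcal H$ and $v$ in a fixed subspace $V$ of dimension at most $n$. Suppose that $\mathbb E\langle r,\phi\rangle^2\le\lambda\|\phi\|^2$ for all $\phi$, and that $\mathbb E\|r\|^2\ge\varepsilon+2n\lambda$. Then the law $\pi$ of $v+r$ has $R_n(\pi)\ge\varepsilon$ and $\lambda_{n+1}(\pi)\le\lambda$. In particular, $\Gamma(n,\varepsilon)\ge1/\lambda$.*

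**Proof.** If $\phi\perp V$, then $\langle v+r,\phi\rangle=\langle r,\phi\rangle$. So $\lambda_{n+1}(\pi)\le\lambda$ by the Courant–Fischer theorem. If $\dim V'\le n$, then

$$\mathbb E\operatorname{dist}(v+r,V')^2\ge\mathbb E\operatorname{dist}(r,V+V')^2\ge\mathbb E\|r\|^2-2n\lambda\ge\varepsilon.\qquad\square$$

The second lemma uses a maximal family of nearly orthogonal functions, as in the theory for one task [6, 14, 26].

**Lemma 4.3.** *For every subspace $V$ of dimension at most $k$, there is a subspace $V^+\supseteq V$ of dimension at most $4\Delta$ such that*

$$h\in\mathcal H,\quad\operatorname{dist}(h,V)^2\ge\varepsilon\quad\Longrightarrow\quad\|P_{V^+\ominus V}h\|\ge\frac1{3\Delta}.$$

**Proof.** Consider the residuals $h-P_Vh$, $h\in\mathcal H$, of squared norm at least $\varepsilon$. Call a family of them *separated* if its pairwise inner products are at most $1/(3\Delta)$ in absolute value.

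Suppose that a separated family has $m\ge3\Delta$ members, and let $r$ be uniform on it. Bounding the row sums of its Gram matrix shows that $\mathbb E\,r\otimes r$ has norm at most $1/m+1/(3\Delta)\le2/(3\Delta)$. Moreover, $\mathbb E\|r\|^2\ge\varepsilon\ge\varepsilon/2+4k/(3\Delta)$. Lemma 4.2 gives $\Gamma(k,\varepsilon/2)\ge3\Delta/2$, a contradiction.

Hence there is a maximal separated family, and it has fewer than $3\Delta$ members. Let $V^+$ be spanned by $V$ and this family. By maximality, every residual under consideration has inner product greater than $1/(3\Delta)$ in absolute value with some member, possibly itself. The members lie in $V^+\ominus V$ and have norm at most $1$. $\square$

**Proof of Theorem 4.1.** Let $K=\frac1T\sum_tf_t\otimes f_t$. This operator has rank at most $k$ and trace at most $1$. By (2.4),

$$K\succeq\kappa^{-1}\sum_jh_j\otimes h_j. \tag{4.1}$$

In a given round, let $D=(\langle\phi_i,K\phi_l\rangle)_{i,l}$. Each column of $W$ is within $\sqrt p\,\tau\le1$ of its exact value, which has norm at most $1$. Hence $\|\hat D-D\|\le3\sqrt p\,\tau$. Since $p\le4\Delta$ and $k\le\Delta/3$, this gives

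$$k\|\hat D-D\|\le\theta/4. \tag{4.2}$$

The matrix $D$ is positive semidefinite of rank at most $k$, so its $\min(k,p)$ largest eigenvalues sum to its trace. Therefore $s'\ge\operatorname{trace}(P_{V^+}K)-\theta/4$. By (4.2) again, the algorithm maintains the inequality $s\le\operatorname{trace}(P_VK)+\theta/4$.

Suppose that $\operatorname{dist}(h_j,V)^2\ge\varepsilon$ for some $j$. Lemma 4.3 and (4.1) give

$$\operatorname{trace}(P_{V^+}K)-\operatorname{trace}(P_VK)\ge\kappa^{-1}\|P_{V^+\ominus V}h_j\|^2\ge\theta .$$

Thus $s'\ge s+\theta/2$, and the algorithm does not stop in this round. This proves that the output is correct.

Finally, $s\le2$ at all times, and every round but the last increases $s$ by at least $\theta/2$. There are at most $4/\theta+1\le37\kappa\Delta^2$ rounds, each with at most $4\Delta$ queries. $\square$

**Proof of Theorem 3.1.** Theorem 4.1 shows that (1) implies (2). The tasks in (3) are $k^2$-diverse, so (2) implies (3).

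Assume (3), and fix $d,n,\varepsilon$. There is a constant $c$ such that, for every $k$, a learner with $q=N=1/\tau=\lceil 2dk/\varepsilon\rceil^c$ has expected error below $\varepsilon/16$. With this $\tau$, the right side of the first inequality in (3.2) grows logarithmically in $k$. So that inequality holds for some $k$ polynomial in $d,n,1/\varepsilon$. By Theorem 3.2 with $A_0=I/\sqrt k$, the second inequality must fail for every prior with $R_n(\pi)\ge\varepsilon$. Hence $\Gamma_d(n,\varepsilon)\le4(N+10q/\tau^2)/\varepsilon$, which is (1). $\square$

The algorithm uses the tasks only through $\hat D$. As in [21], this matrix can be estimated from tasks with very little data.

**Corollary 4.4.** *In the two-example model with known $\mu$, the conclusion of Theorem 4.1 can be obtained with probability $1-\delta$ from a number of tasks polynomial in $\kappa,\Delta,1/\delta$.*

**Proof.** Take $K=\mathbb E\,f_a\otimes f_a$, which has the same three properties as before. The variable $yy'\phi_i(x)\phi_l(x')$ has mean $D_{il}$ and variance at most $1$. In each round, let $\hat D$ be the symmetrized average of these variables over $m$ fresh tasks. Then $\mathbb E\|\hat D-D\|^2\le p^2/m$. For polynomial $m$, Markov's inequality and a union bound give (4.2) in all rounds. $\square$

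## 5 Applications

**Conjunctions.** Let the inputs lie in $\{0,1\}^d$, and let $\mathcal H$ consist of the indicator functions of all conjunctions of literals on distinct variables. The coordinates may stand for arbitrary tests, such as decision stumps. The tasks are then rule ensembles with shared rules and task-specific weights.

**Theorem 5.1.** *For every $\mu$ and every $n\ge1$, conjunctions satisfy $\Gamma(n,\varepsilon)\le72d^3n/\varepsilon^4$.*

*Moreover, there is an algorithm in the two-example model which does not know $\mu$ and, with probability $1-\delta$, outputs $k$ functions whose span is within squared distance $\varepsilon$ of every $h_j$. The number of tasks, the running time and the time to evaluate the output are polynomial in $d,k,\kappa,1/\varepsilon,\log(1/\delta)$.*

Time is counted in real arithmetic, with symmetric eigendecomposition as a polynomial time operation.

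The space $V^+$ is obtained by multiplying the current features by the input coordinates. For a conjunction $h$, let $\ell(x)$ be the number of its literals which $x$ violates. This is an affine function with values in $[0,d]$, and its coefficient vector has norm at most $2d$. The next lemma is based on the familiar rational approximation $1/(1+t\ell)$ of a conjunction, see [24].

**Lemma 5.2.** *Let $\|v\|\le1$ and $\phi=\frac{\varepsilon}{3d}\big(1-v-\frac{\ell v}{2\varepsilon}\big)$. Then $\|\phi\|\le1$ and*

$$\langle h-v,\phi\rangle\ge\frac{\varepsilon}{3d}\Big(\|h-v\|^2-\frac\varepsilon2\Big).$$

**Proof.** The norm bound follows from $2+d/(2\varepsilon)\le3d/\varepsilon$. Consider the product $(h-v)(1-v-\ell v/(2\varepsilon))$. Where $h=1$ we have $\ell=0$, and the product is $(h-v)^2$. Where $h=0$ we have $\ell\ge1$, and the product is at least $v^2+v^2/(2\varepsilon)-v\ge v^2-\varepsilon/2$. $\square$

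**Proof of Theorem 5.1.** Let $R_n(\pi)\ge\varepsilon$, and let $V$ be spanned by the first $n$ eigenfunctions of $\pi$. Let $V^+$ be spanned by the constants, $V$ and the spaces $x_iV$. Apply Lemma 5.2 with $v=P_Vh$. Since $\phi\in V^+$, averaging over $\pi$ gives $\mathbb E\|P_{V^+\ominus V}h\|\ge\varepsilon^2/(6d)$. On the other hand, $\mathbb E\|P_{V^+\ominus V}h\|^2\le(dn+1)\lambda_{n+1}(\pi)$. The bound on $\Gamma$ follows.

*The algorithm.* Since $\mu$ is unknown, we regularize and truncate Algorithm 1. Put

$$\theta=\frac{\varepsilon^4}{36d^2\kappa},\qquad M^2=\frac{8k}\theta,\qquad\gamma=\frac\theta{144},\qquad\eta=\frac{\gamma\theta}{16k}.$$

The state consists of a function $\tilde g:\{0,1\}^d\to\mathbb R^k$ and a number $s$, both initially zero. Let $g=\tilde g\,\mathbf 1\{|\tilde g|\le M\}$. Let $\psi(x)$ be the vector of all products of an entry of $(1,x)$ with an entry of $(1,g(x))$.

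In each round, use fresh tasks to form symmetric empirical estimates $\hat\Sigma$ and $\hat B$ of

$$\Sigma=\mathbb E\,\psi(x)\psi(x)^\top\qquad\text{and}\qquad B=\mathbb E\,yy'\psi(x)\psi(x')^\top .$$

We have $|\psi|^2\le(d+1)(1+M^2)$. By Hoeffding's inequality, polynomially many tasks make both spectral norm errors at most $\eta$ in each of the first $4/\theta+1$ rounds, with probability $1-\delta$. We assume this event.

Set $L=(\hat\Sigma+\gamma I)^{-1/2}$ and $\hat D=L\hat BL$. Let $s'$ be the sum of the $k$ largest eigenvalues of $\hat D$, and let the columns of $Z$ be corresponding orthonormal eigenvectors. If $s'<s+\theta/2$, return $g$. Otherwise replace $\tilde g$ by $Z^\top L\psi$ and $s$ by $s'$.

*Invariants.* We have $\Sigma\preceq\hat\Sigma+\gamma I\preceq\Sigma+2\gamma I$. Also, $D:=LBL$ is the second moment matrix, over $a$, of the vector $\mathbb E_x[f_aL\psi]$. So $D$ is positive semidefinite of rank at most $k$, and $k\|\hat D-D\|\le k\eta/\gamma=\theta/16$. Writing $b(f)=\mathbb E_x[f\tilde g]$, it follows that in every round

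$$\mathbb E\,\tilde g\tilde g^\top\preceq I,\qquad s\le\mathbb E_a|b(f_a)|^2+\frac\theta{16},\qquad s'\ge\operatorname{trace}D-\frac\theta{16}. \tag{5.1}$$

In particular, $|b(f)|\le\|f\|$ and $s\le2$. So there are at most $4/\theta+1$ rounds. Each round adds one layer of polynomial size to the circuit which computes $g$.

*Correctness.* Let $\hat f=b(f)^\top g$, which is linear in $f$. Suppose that $|f|\le1$. By (5.1), $\|\hat f\|\le1$ and $\|f-b(f)^\top\tilde g\|^2\le\|f\|^2-|b(f)|^2$. The truncation affects a set of measure at most $k/M^2$, on which $\hat f=0$. Therefore

$$\|f-\hat f\|^2\le\|f\|^2-|b(f)|^2+\theta/8. \tag{5.2}$$

Suppose now that $\|h_j-\hat h_j\|^2\ge\varepsilon$ for some $j$. Take $\phi$ from Lemma 5.2 with $h=h_j$ and $v=\hat h_j$. It is a linear combination of the entries of $\psi$, with a coefficient vector of norm at most $\frac\varepsilon{3d}(2+d/\varepsilon)\le1$. Put

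$$\alpha(a)=\langle f_a-\hat f_a,\phi\rangle=\sum_ia_i\langle h_i-\hat h_i,\phi\rangle .$$

Then $|\alpha(a)|\le2$, and diversity and Lemma 5.2 give $\mathbb E\,\alpha(a)^2\ge\theta$. We can write $\hat f_a+\alpha(a)\phi=\beta^\top\psi$ with $|\beta|\le3$. With $u=\mathbb E_x[f_a\psi]$, we obtain

$$\begin{aligned}|Lu|^2&\ge2\beta^\top u-\beta^\top(\Sigma+2\gamma I)\beta\\&=\|f_a\|^2-\|f_a-\beta^\top\psi\|^2-2\gamma|\beta|^2\\&\ge\|f_a\|^2-\|f_a-\hat f_a\|^2+\alpha(a)^2-\theta/8 .\end{aligned}$$

Averaging over $a$ and using (5.2) gives $\operatorname{trace}D\ge\mathbb E_a|b(f_a)|^2+3\theta/4$. By (5.1), $s'\ge s+5\theta/8$, so the algorithm does not stop in this round. $\square$

Neither a single task nor a fixed dictionary could give this result, even for uniform $\mu$.

- Take the $k=2^m$ conjunctions which fix $m$ hidden coordinates, and let $a$ be a random row of the Walsh–Hadamard matrix. Then $\kappa=1$, and a typical task is a parity of about $m/2$ unknown coordinates. For $k=d$, learning such a task alone has statistical query complexity $d^{\Omega(\log d)}$ [6].
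- The uniform prior on conjunctions of length $m$ spreads mass $4^{-m}$ evenly over the $\binom dm$ parities of degree $m$. So a dictionary which approximates all of them to squared error $4^{-m}/2$ has at least $\binom dm/2$ elements.

**Neurons with Gaussian inputs.** Let $\mu$ be the standard Gaussian distribution on $\mathbb R^d$, and let $\mathcal H$ consist of the functions $h_w(x)=\sigma(w^\top x)$ with $|w|=1$. Let $p_j$ be the square of the $j$-th orthonormal Hermite coefficient of $\sigma$, and assume that $\sum_jp_j\le1$. Then $\langle h_w,h_{w'}\rangle=\sum_jp_j(w^\top w')^j$.

For one neuron, the relevant parameter is the first positive degree present [5]. For shared neurons a second parameter appears, namely the *ratio* between successive degrees.

**Theorem 5.3.** *(i) Let $\rho\ge2$ be an integer, and let $1\le j_1<\dots<j_m=J$ be degrees with $j_{i+1}\le\rho j_i$, $p_{j_i}\ge p>0$ and $\sum_{j>J}p_j\le\varepsilon/2$. Then, for $n\ge1$,*

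$$\Gamma(n,\varepsilon)\le\frac2\varepsilon\Big(n(J+1)+\frac{\rho^{m-1}}p\,(d^{j_1}+n^\rho)\Big).$$

*(ii) Let $a\ge0$ and $b>2a$ be integers. Suppose that $p_j=0$ for $a<j<b$ and that $P:=\sum_{j\ge b}p_j>0$. If $m\le d$ is sufficiently large in terms of $a$ and $b$, then*

$$\Gamma\big((m+1)^a,\,P/2\big)\ge(m/b)^{b/2}.$$

**Proof.** (i) Let $\pi$ have atoms $w_\alpha$ with weights $\pi_\alpha$. Assume that $R_n(\pi)\ge\varepsilon$, and put $\lambda=\lambda_{n+1}(\pi)$. Let $G_j$ be the matrix with entries $\sqrt{\pi_\alpha\pi_\beta}\,(w_\alpha^\top w_\beta)^j$. It is positive semidefinite with trace $1$, and the nonzero $\lambda_i(\pi)$ are the nonzero eigenvalues of $\sum_jp_jG_j$. Hence $p_j\lambda_{n+1}(G_j)\le\lambda$.

Let $t_j(l)$ be the sum of the eigenvalues of $G_j$ after the $l$-th. By (2.1), it is the least mean squared distance of $w^{\otimes j}$ from a subspace of dimension at most $l$. We claim that

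$$t_j(l)\le t_{j'}(l)\quad\text{for }j\le j',\qquad\text{and}\qquad t_{\rho j}(n^\rho)\le\rho\,t_j(n). \tag{5.3}$$

The first inequality is a majorization result from [3], and has a short proof. We have $G_{j'}=G_j\circ S$, where $\circ$ is the entrywise product and $S$ is positive semidefinite with unit diagonal. For an orthogonal projection $\Pi$, the Schur product theorem gives $0\preceq\Pi\circ S\preceq I$, and $\Pi\circ S$ has the same trace as $\Pi$. So, if $\Pi$ has rank at most $l$, then $\operatorname{trace}(\Pi G_{j'})=\operatorname{trace}((\Pi\circ S)G_j)$ is at most the sum of the $l$ largest eigenvalues of $G_j$.

For the second inequality, suppose that a unit vector has squared distance $z$ from a subspace $V$. Then its $\rho$-th tensor power has squared distance $1-(1-z)^\rho\le\rho z$ from $V^{\otimes\rho}$.

The matrix $G_{j_1}$ has rank at most $d^{j_1}$. Applying (2.2) to the matrices $G_{j_i}$ and using (5.3), we get

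$$t_{j_1}(n)\le d^{j_1}\lambda/p,\qquad t_{j_{i+1}}(n)\le\rho\,t_{j_i}(n)+n^\rho\lambda/p .$$

It follows that $t_j(n)\le t_J(n)\le\rho^{m-1}(d^{j_1}+n^\rho)\lambda/p$ for all $j\le J$.

The map $h_w\mapsto\bigoplus_j\sqrt{p_j}\,w^{\otimes j}$ preserves inner products. Taking an optimal subspace in each degree $j\le J$ shows that $R_{n(J+1)}(\pi)\le t_J(n)+\varepsilon/2$. By (2.2), $\varepsilon/2\le t_J(n)+n(J+1)\lambda$, which proves (i).

(ii) Let $w$ be uniform on $\{\pm m^{-1/2}\}^m$, padded with zeros. Let $V$ consist of the polynomials of degree at most $a$ in the first $m$ coordinates, so that $\dim V\le n:=(m+1)^a$. Let $r_w$ be the part of $h_w$ of Hermite degree at least $b$. Then $h_w-r_w\in V$, $\|r_w\|^2=P$ and $|\langle r_w,r_{w'}\rangle|\le P|w^\top w'|^b$.

Bounding the row sums of the Gram matrix by Khintchine's inequality, we find that $\mathbb E\,r_w\otimes r_w$ has norm at most $\lambda:=P(b/m)^{b/2}$. Since $b>2a$, we have $2n\lambda\le P/2$ for large $m$. Now apply Lemma 4.2. $\square$

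For the ReLU, $p_1>0$ and $p_j$ is of order $j^{-5/2}$ for even $j\ge2$. The degrees $1,2,4,\dots$ give $\Gamma(n,\varepsilon)=O(\varepsilon^{-10/3}(d+n^2))$. For the sign function, $p_j$ is of order $j^{-3/2}$ for odd $j$. The degrees $1,3,9,\dots$ give $\Gamma(n,\varepsilon)=O(\varepsilon^{-6}(d+n^3))$. Both classes therefore have polynomial query complexity. In the other direction, a jump from degree $a\ge1$ to degree $b>2a$ forces $\Gamma$ to be of order at least $n^{b/(2a)}$, for the values of $n$ in (ii).

**Quantized neurons.** Our last example shows that sharing can be much harder than learning one feature. Let $\mu$ be uniform on $\{0,1\}^d$ and, for $w\in\{0,1\}^d$, let

$$h_w(x)=\frac2d\Big\lfloor\frac{w^\top x}2\Big\rfloor=\frac{w^\top x-1/2}d+\frac{(-1)^{w^\top x}}{2d}.$$

These features are monotone and take values in $[0,1]$. If $w$ has at least two nonzero entries, then $\langle h_w,2x_i-1\rangle=w_i/(2d)$, and otherwise $h_w=0$. So $d$ queries of tolerance $1/(5d)$ identify a single feature exactly.

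**Corollary 5.4.** *Let $d\ge5$. There is $k=O(d^5)$ with the following property. Draw $k$ features independently, with uniform $w$, and let $A=U/\sqrt k$ for a uniformly random orthogonal matrix $U$. Any learner with tolerance $2^{-d/3}$ and expected error below $1/(128d^2)$ makes $\Omega(2^{d/3})$ queries or outputs a space of dimension $\Omega(2^d)$. For labels $\pm1$, this holds for arbitrary statistical queries to the individual tasks.*

**Proof.** Apply Lemma 4.2 with $V$ the affine functions and $r=(-1)^{w^\top x}/(2d)$. The parities are orthonormal, so we may take $n=d+1$, $\lambda=2^{-d}/(4d^2)$ and $\varepsilon=1/(8d^2)$. The first inequality in (3.2) holds for some $k=O(d^5)$. Theorem 3.2 then gives $N+10\cdot2^{2d/3}q>2^d/8$. $\square$

## 6 Conclusion

We have reduced the correlational query complexity of learning shared features from diverse tasks, up to polynomial changes in the parameters, to the covariance spectra of a single feature. To our knowledge, this is the first such characterization for arbitrary feature classes.

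The closest results are the characterizations of statistical query learning for one task [6, 14, 25, 26]. Those for accurate learning compare the class with one reference function, whereas here the unknown mixing leads to a whole reference subspace. Corollary 5.4 shows that the difference can be exponential. The general characterization in [15] is stated in terms of the entire family of instances, which here would consist of all tuples of features and all mixing matrices.

Earlier efficient algorithms for shared nonlinear features concern particular classes. They require Gaussian, symmetric or uniform inputs [2, 10, 16], or an unmixed hierarchy of labels which are all observed on the same input [11]. Theorem 5.1 needs neither. Algorithm 1 combines the alternation of [1] with the subspace expansion of Davidson's eigenvalue method [12]. Testing residuals against low degree functions of the current predictor, as in Lemma 5.2, is an idea used in multicalibration [19].

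The characterization has two limits. Its general upper bound assumes that $\mu$ is known and does not bound the time needed to form $V^+$. Its lower bound does not cover methods which use real-valued labels nonlinearly, as in [9], or which combine several labels of the same input. We also leave open whether halfspaces or ReLUs, with bounded weights and inputs, have polynomial $\Gamma$ under every input distribution. By Theorem 3.1, the corresponding learning question is now a question about the singular values of $\operatorname{sign}(Z)$ and $\max(Z,0)$ for low rank matrices $Z$.

## References

[1] A. Argyriou, T. Evgeniou and M. Pontil. Multi-task feature learning. NIPS 2006.

[2] A. Bakshi, R. Jayaram and D. P. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT 2019.

[3] R. B. Bapat and V. S. Sunder. On majorization and Schur products. *Linear Algebra and its Applications*, 72: 107–117, 1985.

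[4] J. Baxter. A model of inductive bias learning. *J. of Artificial Intelligence Research*, 12: 149–198, 2000.

[5] G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *J. Machine Learning Research*, 22, 2021.

[6] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.

[7] E. Boursier, M. Konobeev and N. Flammarion. Trace norm regularization for multi-task learning with scarce data. COLT 2022.

[8] N. H. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *J. Machine Learning Research*, 2: 359–395, 2002.

[9] S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.

[10] L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari and S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. ICML 2024.

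[11] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[12] E. R. Davidson. The iterative calculation of a few of the lowest eigenvalues and corresponding eigenvectors of large real-symmetric matrices. *J. of Computational Physics*, 17: 87–94, 1975.

[13] I. Diakonikolas, D. M. Kane, V. Kontonis and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT 2020.

[14] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *J. of Computer and System Sciences*, 78: 1444–1459, 2012.

[15] V. Feldman. A general characterization of the statistical query complexity. COLT 2017.

[16] R. Ge, R. Kuditipudi, Z. Li and X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR 2019.

[17] S. Goel, A. Gollakota, Z. Jin, S. Karmalkar and A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. ICML 2020.

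[18] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

[19] P. Gopalan, M. P. Kim, M. Singhal and S. Zhao. Low-degree multicalibration. COLT 2022.

[20] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. of the ACM*, 45: 983–1006, 1998.

[21] W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. ICML 2020.

[22] A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *J. Machine Learning Research*, 17, 2016.

[23] X. Niu, L. Su, J. Xu and P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919, 2024.

[24] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. on Computing*, 42: 2329–2374, 2013.

[25] H. U. Simon. A characterization of strong learnability in the statistical query model. STACS 2007.

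[26] B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. ALT 2009.

[27] N. Tripuraneni, M. I. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. NeurIPS 2020.
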